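# Towards Convergent Adversarial Robust Q-learning: Chaos under the CAR Loss and Its Smallest Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

CAR-DQN (Li et al., 2024) trains a robust agent by minimizing the worst temporal-difference (TD) error over the perturbations of each state. We ask whether this training converges when $Q$ is a table, the buffer covers every state-action pair, and each regression is solved exactly. It need not. For every discount factor $\gamma\in(0,1)$, we construct a deterministic MDP with $O(1/\gamma)$ states and the same optimal action everywhere, on which training follows an expanding tent map and the greedy action changes aperiodically forever. The size is optimal up to a constant factor, and a second example defeats target averaging. We then determine which convex losses of the perturbed TD errors converge on all instances: exactly the $L^\natural$-convex ones. Among those that dominate the CAR loss there is a smallest, which penalizes the largest overestimate and the largest underestimate separately. It is at most twice the CAR loss and makes training a $\gamma$-contraction. With a clean TD term added, it also converges online, with mean squared error $O(\log T/T)$.

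## 1. Introduction

Small perturbations of observations can ruin a well-trained reinforcement learning agent. Zhang et al. (2020) modeled this threat by the state-adversarial MDP (SA-MDP), in which an optimal robust policy (ORP) may not exist. Li et al. (2024) showed that the Bellman optimal policy is an ORP under their consistency assumption of policy (CAP). They argued that it should be learned through the Bellman infinity-error, and built CAR-DQN on a surrogate of that error.

Their convergence analysis concerns an operator $\mathcal T_{car}$ that the algorithm never applies. The algorithm freezes the ordinary Bellman targets, fits them under a worst-case loss, and repeats. We study this iteration and ask: *does it converge, and if not, which adversarial losses do?*

The Bellman targets contract, so any failure must come from the fit. Suppose the targets $y_s$ increase along a line and the adversary can move $s$ by one step. For an increasing fit $q$, the worst error at $s$ is the larger of $q(s+1)-y_s$ and $y_s-q(s-1)$. Minimization tends to equalize the two, which gives
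$$q(s+1)=2y_s-q(s-1).$$
The fit therefore *inverts* a local average. An alternating change in the targets accumulates along the line, and a long enough line overcomes any discount factor.

Our contributions are as follows.

**(1).** We prove that exact tabular CAR training can be chaotic under CAP for every $\gamma$, and that target averaging does not restore convergence. The smallest buffer on which convergence can fail has size $\Theta(1/\gamma)$.

**(2).** We give a necessary and sufficient condition for a convex adversarial TD loss to converge on all instances.

**(3).** We identify the smallest convergent loss above the CAR loss, bound its bias, and prove a finite-time rate for the online algorithm.

## 2. Related Work

**Q-learning against state adversaries.** Zhang et al. (2020) and Oikarinen et al. (2021) add adversarial terms to the TD loss. Li et al. (2024; 2025) show that $\mathcal T_{car}$ is not a contraction, and that in smooth environments satisfying CAP its iterates approach a neighborhood of $Q^*$. Sun and Zheng (2024) show that a maximin Bellman operator is not a contraction, and Venkatesh et al. (2026) recover a contraction by returning to the ordinary update. These convergence results concern the target. To our knowledge, the effect of an adversarial *loss* on convergence has not been determined, even for tables.

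**Stability of fitted iteration.** The classical counterexamples rely on a restricted function class (Baird, 1995; Tsitsiklis and Van Roy, 1996). Gordon (1995) showed that sup-norm nonexpansive fitters converge, and that fitters which exaggerate differences can fail. Our function class is unrestricted, and the loss alone causes the exaggeration.

**Adversarial regression and submodularity.** Peng and Yang (2024) solve adversarial sup-norm regression by a local midrange. Conflict graphs (Bhagoji et al., 2021) and submodularity (Bungert et al., 2023) are established tools in adversarial classification. We take $L^\natural$-convexity from discrete convex analysis (Murota, 2003). Closely related conditions characterize order-preserving, sup-norm nonexpansive gradient flows (Bénilan and Crandall, 1991; Cipriani and Grillo, 2003). The sufficiency half of our characterization combines arguments of Topkis (1978) and Crandall and Tartar (1980). The necessity half turns an arbitrary violation of the condition into an MDP.

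## 3. Preliminaries

**SA-MDP.** The state and action sets $\mathcal S,\mathcal A$ are finite, and $\gamma\in(0,1)$. Episodes may end in a terminal state of value $0$. Each state has a perturbation set $B(s)\ni s$, listed with $s$ first. CAP states that $\arg\max_aQ^*(x,a)=\arg\max_aQ^*(s,a)$ for all $x\in B(s)$.

**Buffer.** An *instance* is an SA-MDP together with finitely many transitions $(s_i,a_i,r_i,s_i')$ of weights $w_i>0$, in which every state-action pair occurs. The buffer is *uniform* if each pair occurs once, with weight $1$. Put
$$V_Q(s)=\max_aQ(s,a),\qquad y_i(Q)=r_i+\gamma V_Q(s_i').$$
Then $\|y(Q)-y(Q')\|_\infty\le\gamma\|Q-Q'\|_\infty$.

**Losses and runs.** A *loss* $\ell$ is a family of convex functions $\ell_m:\mathbb R^m\to[0,\infty)$, $m\ge1$, each vanishing only at $0$. Such functions are coercive. Let $\mathcal M(y)$ be the nonempty compact set of tables minimizing
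$$L(Q;y)=\sum_iw_i\,\ell\Big(\big(Q(x,a_i)-y_i\big)_{x\in B(s_i)}\Big).$$
Scalars are added to vectors coordinatewise, so $\mathcal M(y+t)=\mathcal M(y)+t$. A *run* is a sequence with $Q_{k+1}\in\mathcal M(y(Q_k))$. It models DQN with exact optimization between target updates.

**CAR loss.** A *profile* is a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Define
$$\ell_{car}(v)=\phi(\|v\|_\infty).$$
CAR-DQN weights the worst errors $f_i$ by $\mathrm{softmax}(f/\lambda)$. With these weights held fixed during differentiation, its gradient is that of $\lambda\log\sum_ie^{f_i/\lambda}$, the regularized maximum from which the weights are derived. This corresponds to $\phi(t)=e^{t/\lambda}-1$, or to $e^{\mathrm{Huber}(t)/\lambda}-1$ with Huber errors. Both profiles are strictly convex. Remark 4.5 covers differentiation through the weights.

## 4. Non-convergence of CAR Training

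### 4.1 Amplification in a Corridor

Fix an integer $h\ge2$ and put
$$H=2h+1,\quad x^*=2h,\quad c=\frac1{16H^2},\quad \eta=\frac cH,\quad P(x)=x-cx|x|.$$
The *corridor* is $C=\{-H,\dots,H+1\}$, with $B(s)=\{x\in C:|x-s|\le1\}$. Its base rewards form a slightly bent ramp:
$$\rho(s)=\begin{cases}s-x^*,&s\text{ even},\\ \tfrac12\big(P(s-1)+P(s+1)\big)-P(x^*),&s\text{ odd}.\end{cases}$$
For $a=\pm1$, let $J_a=\{s\in C:s+a\equiv x^*\pmod 4\}$. These two sets alternate along the odd states.

**Lemma 4.1 (Amplification).** *Let $a=\pm1$, $|\theta|\le\eta$, $|b|\le2\eta$ and $0\le g\le\frac12$. Set $y_s=\rho(s)-g$ for even $s$, and $y_s=\rho(s)+b+\theta\mathbf 1_{J_a}(s)$ for odd $s$. For every strictly convex profile, every minimizer $q$ of $\sum_{s\in C}\phi\big(\max_{x\in B(s)}|q(x)-y_s|\big)$ satisfies*
$$q(x^*)=b+\big(\tfrac12+ah\big)\theta .$$

The gain can have either sign and grows with the length of the corridor. The fitted value at $x^*$ also ignores $g$, and hence the target at $x^*$ itself.

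### 4.2 Chaos for Every Discount Factor

**Theorem 4.2 (Chaos under CAP).** *For every $\gamma\in(0,1)$ there is a deterministic two-action instance on a corridor, with a uniform buffer, that has the following properties.*

**(1).** *It has at most $4/\gamma+10$ states, and $12$ states if $\gamma>2/3$. Episodes last at most two steps. The same action is uniquely optimal at every state, so CAP holds.*

**(2).** *There are $\alpha>\beta>1$ such that, for every strictly convex profile and every CAR run, $z_k=V_{Q_k}(x^*)$ obeys*
$$z_{k+1}=\eta-\min\{\alpha(\eta-z_k),\ \beta(\eta+z_k)\}\in[-\eta,\eta]$$
*for all $k$, provided $|z_0|\le\eta$.*

**(3).** *For all but countably many $z_0\in[-\eta,\eta]$, no run converges, and the greedy action at $x^*$ is not eventually periodic. Infinitely often it is the action that loses $\frac12$ in return.*

Statement (3) covers almost every table within $\eta$ of $Q^*$ or of the zero table, so a warm start does not help. The values oscillate in a narrow window, but the decision they control has a gap of $\frac12$. Ordinary Q-iteration solves this instance exactly in two steps.

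Slower target updates are the usual remedy for oscillation. A *damped run* satisfies $Q_{k+1}=(1-\tau_k)Q_k+\tau_k\hat Q_k$ with $\hat Q_k\in\mathcal M(y(Q_k))$, $\tau_k\in(0,1]$ and $\sum_k\tau_k=\infty$.

**Theorem 4.3 (Failure of Target Averaging).** *For every $\gamma\in(0,1)$ there is a deterministic instance on three corridors, with $O(1/\gamma)$ states, a uniform buffer and CAP, and a nonempty open set of tables from which no damped CAR run converges. The same instance and open set serve for all schedules $(\tau_k)$ and all strictly convex profiles.*

The size of these examples is optimal up to a constant factor.

**Theorem 4.4 (Convergence on Small Buffers).** *Suppose the profile is strictly convex and each action occurs in at most $n$ transitions. Then $\mathcal M(y)$ has a selection that is $(2n+1)$-Lipschitz in the sup norm. With this selection, CAR training is a contraction whenever $\gamma(2n+1)<1$.*

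**Remark 4.5 (Variants).** Appendix A.6 proves the following.

- After scaling down the rewards and $\eta$, Theorems 4.2 and 4.3 also hold for exact minimization of $\sum_i\mathrm{softmax}(f/\lambda)_if_i$.
- With the same buffers, they hold when corridors and perturbation sets are real intervals, for any function class containing the piecewise linear interpolants of tables. Sufficiently wide ReLU networks form such a class.
- For the hard maximum $\max_if_i$ (the case $\lambda=0$), the chaotic runs are still valid runs, but another tie-breaking rule converges. For $0<\lambda<\infty$, no tie-breaking rule helps.

## 5. Characterization of Convergent Losses

We now determine what a loss must satisfy to avoid such failures. Write $\vee,\wedge$ for the coordinatewise maximum and minimum. A function $f$ is *submodular* if $f(z\vee z')+f(z\wedge z')\le f(z)+f(z')$.

**Definition 5.1 ($L^\natural$-convexity).** A loss is *$L^\natural$-convex* if $(v,t)\mapsto\ell_m(v-t)$ is submodular on $\mathbb R^m\times\mathbb R$ for every $m$.

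**Theorem 5.2 (Convergent Losses).** *For any loss $\ell$, the following are equivalent.*

**(1).** *$\ell$ is $L^\natural$-convex.*

**(2).** *On every instance, $\mathcal M(y)$ has a greatest element $\Pi(y)$, and $Q\mapsto\Pi(y(Q))$ is a $\gamma$-contraction in the sup norm.*

**(3).** *On every instance, from every initial table, some run converges.*

*If (1) fails, then for every $\gamma$ close enough to $1$ there is a deterministic two-action instance satisfying CAP, and a nonempty open set of tables from which no run converges.*

We call such losses *convergent*. The theorem assumes no smoothness, strict convexity or symmetry of the loss. Its counterexamples use general perturbation sets and weights, whereas those of Section 4 use metric balls and uniform buffers.

The condition is easy to test. The pair $(1,-1),(0,0)$ violates submodularity for $\ell_{car}$. It still does after adding any multiple of a clean TD loss, since a function of $v_1$ alone contributes equally to both sides. Together with the pair $(1,0),(0,1)$, it also shows that $\|v\|_p^q$ can be convergent only if $p=q$, where $1\le p\le\infty$ and $1\le q<\infty$.

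## 6. Split CAR Q-learning

### 6.1 The Smallest Convergent Upper Bound

A replacement for the CAR loss should still bound the worst perturbed error. With $v^\pm=(\pm v)\vee0$, define
$$\ell_{split}(v)=\phi(\|v^+\|_\infty)+\phi(\|v^-\|_\infty).$$
Let $u$ and $l$ be the largest and smallest $Q$-values on the perturbation set. The change replaces $\phi(\max\{|u-y|,|l-y|\})$ by $\phi((u-y)^+)+\phi((y-l)^+)$.

**Theorem 6.1 (Minimal Repair).** *For every profile, $\ell_{split}$ is convergent and $\ell_{car}\le\ell_{split}\le2\ell_{car}$. Every convergent loss $\ell\ge\ell_{car}$ satisfies $\ell\ge\ell_{split}$.*

The limit is close to $Q^*$ when $Q^*$ varies little under perturbation. Let $\omega=\max_{s,a}\max_{x\in B(s)}|Q^*(x,a)-Q^*(s,a)|$.

**Corollary 6.2 (Attainment of the ORP).** *On a deterministic instance, the fixed point $\bar Q$ of Theorem 5.2(2) for the loss $\ell_{split}(v)+\frac\kappa2v_1^2$, $\kappa\ge0$, satisfies $\|\bar Q-Q^*\|_\infty\le2\omega/(1-\gamma)$. If the best action at every state leads by more than $4\omega/(1-\gamma)$, the greedy policy of $\bar Q$ is an ORP.*

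### 6.2 Online Convergence

Exact regression and target networks can both be dropped. Let $\ell$ be any convergent loss, and train with $\ell(v)+\frac\kappa2v_1^2$ for some $\kappa>0$. This loss is convergent and its regressions have unique solutions. Let $\bar Q$ be its fixed point.

Normalize $\sum_iw_i=1$, and let $w_{\min}$ be the least total weight of a state-action pair. Put
$$N=|\mathcal S||\mathcal A|,\qquad R=\frac{\max_i|r_i|}{1-\gamma},\qquad \mu=\frac{\kappa w_{\min}(1-\gamma)}3,\qquad G=G_0+2\kappa R,$$
where $G_0$ bounds the $\ell^1$-norms of the subgradients of $\ell_m$, $m\le|\mathcal S|$, on $\{\|v\|_\infty\le2R\}$.

Start from $\|Q_0\|_\infty\le R$. At step $k$, draw a transition $i$ independently with probability $w_i$. Let $g_k$ be a subgradient of its loss at $Q_k$, with the target frozen at $y_i(Q_k)$, and set
$$Q_{k+1}=\mathrm{clip}_{[-R,R]}\Big(Q_k-\frac{g_k}{\mu(k+2)}\Big).$$

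**Theorem 6.3 (Finite-time Rate).** *For all $T\ge1$,*
$$\mathbb E\|Q_T-\bar Q\|_\infty^2\le\frac{G^2}{\mu^2T}\Big(4+\frac{2\log(NT)}{1-\gamma}\Big).$$

This requires neither CAP nor a smooth environment, and it allows arbitrarily large perturbation sets.

## 7. Conclusion

An adversarial TD loss alone can make Q-iteration chaotic, at any discount factor and with no approximation error. $L^\natural$-convexity is exactly the property that guarantees convergence, and splitting the CAR loss by sign is the smallest upward correction that has it. Our negative results concern exact regression on a fixed buffer, and make no claim about particular deep training runs. We have not evaluated the split loss experimentally.

## Appendix A. Proofs of Non-convergence of CAR Training

### A.1 Two Preparatory Lemmas

The regression separates over actions, so fix one action. Write $B_i=B(s_i)$ and $\mathrm{err}_i(q)=\max_{x\in B_i}|q(x)-y_i|$, and let
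$$\mathcal P(y)=\{e:\ e_i+e_j\ge|y_i-y_j|\text{ whenever }B_i\cap B_j\ne\emptyset\}.$$
The case $i=j$ is included and gives $e\ge0$.

**Lemma A.1.** *For a strictly convex profile, $\sum_iw_i\phi(e_i)$ has a unique minimizer $e^*(y)$ on $\mathcal P(y)$. A function $q$ solves the CAR regression if and only if $\mathrm{err}(q)=e^*(y)$. One solution is $q(x)=\min_{i:x\in B_i}(y_i+e_i^*(y))$.*

*Proof.* Existence and uniqueness follow from coercivity and strict convexity. The triangle inequality gives $\mathrm{err}(q)\in\mathcal P(y)$ for every $q$. Conversely, for $e\in\mathcal P(y)$, the function $q(x)=\min_{i:x\in B_i}(y_i+e_i)$ satisfies $y_j-e_j\le q(x)\le y_j+e_j$ whenever $x\in B_j$. Hence $\mathrm{err}(q)\le e$. The two problems thus have the same value, and the claims follow. ∎

Let $S_k(e)$ be the sum of the $k$ largest entries of $e$, and write $e\prec_we'$ if $S_k(e)\le S_k(e')$ for all $k$. By the Tomić–Weyl theorem, this is equivalent to $\sum_i\phi(e_i)\le\sum_i\phi(e_i')$ for all continuous nondecreasing convex $\phi$ (Marshall et al., 2011, Chapter 4). In particular, concatenation preserves $\prec_w$.

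**Lemma A.2.** *Let $e\in\mathbb R^{2n}$ satisfy $e_j=e_{2n+1-j}$ and $e_1\le\dots\le e_n$. If $e_j'+e_{j+1}'\ge e_j+e_{j+1}$ for all $j$, then $e\prec_we'$.*

*Proof.* The middle $2k$ entries of $e$ are its largest, and they split into $k$ adjacent pairs. Hence $S_{2k}(e)\le S_{2k}(e')$. The entries of $e$ come in equal pairs and $S_k(e')$ is concave in $k$, so
$$S_{2k+1}(e)=\tfrac12\big(S_{2k}(e)+S_{2k+2}(e)\big)\le\tfrac12\big(S_{2k}(e')+S_{2k+2}(e')\big)\le S_{2k+1}(e').\qquad∎$$

### A.2 Proof of Lemma 4.1

For even integers $x$ and odd $s\in C$, define
$$p(x)=P(x)-P(x^*)+b+\frac\theta2+\frac{a\theta x}2(-1)^{(x-x^*)/2},\qquad \sigma(s)=(-1)^{(s+1-x^*)/2}.$$
Then $a\sigma(s)=1$ exactly on $J_a$, and $\sigma(-s)=-\sigma(s)$. Direct calculation gives
$$\frac{p(s+1)+p(s-1)}2=y_s,\qquad e_s:=\frac{p(s+1)-p(s-1)}2=1-2c|s|+\frac{a\theta}2s\,\sigma(s).\tag{1}$$
Thus $e_{-s}=e_s$ and $e_s\ge1-2cH-c/2\ge\frac34$. For odd $1\le s\le H-2$, we have $e_s-e_{s+2}\ge4c-\eta H>0$. For even $s$, put $e_s=1$.

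*Feasibility.* Two perturbation sets meet only if their centers are within distance $2$. For either parity, (1) and the definition of $y$ give
$$y_{s+2}-y_s=e_s+e_{s+2}.\tag{2}$$
For odd $s$,
$$|y_s-(s-x^*)|\le c(s^2+1)+c(x^*)^2+3\eta\le2cH^2+3\eta\le\tfrac14.$$
Adjacent states therefore satisfy $|y_s-y_{s+1}|\le1+\frac12+\frac14\le e_s+e_{s+1}$. So $e\in\mathcal P(y)$.

*Optimality.* Let $e'\in\mathcal P(y)$. The odd states and the even states each form a chain of length $2h+2$, and by (2) Lemma A.2 applies to both. Hence
$$e\prec_we'\quad\text{for all }e'\in\mathcal P(y),\tag{3}$$
so $e=e^*(y)$ for every strictly convex profile. By Lemma A.1 and (1), every minimizer satisfies
$$p(x^*)=y_{x^*+1}-e_{x^*+1}\le q(x^*)\le y_{x^*-1}+e_{x^*-1}=p(x^*).$$
Finally, $p(x^*)=b+(\frac12+ah)\theta$. ∎

### A.3 Proof of Theorem 4.2

Let $h$ be the least integer with $\beta:=\gamma(h-\frac12)>1$, and put $\alpha=\gamma(h+\frac12)$. Then $2\le h\le1/\gamma+\frac32$, with $h=2$ if $\gamma>2/3$. The corridor has $4h+4$ states, which gives the size bounds.

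By minimality, $\beta-1\le\gamma$ and $\alpha-1\le2\gamma$. So $(\alpha-1)(\beta-1)\le\frac89$ for $\gamma\le2/3$. For $\gamma>2/3$ this product is below $\frac32\cdot\frac12$. In both cases
$$\alpha\beta<\alpha+\beta.\tag{4}$$

**(1).** Take $\mathcal A=\{\pm1\}$. Action $a$ leads from $J_a$ to $x^*$, and ends the episode at all other states. Its reward is $\rho(s)+b_a$ at odd states and $\rho(s)-g_a$ at even states, where
$$b_{+1}=(1-\alpha)\eta,\qquad b_{-1}=(1-\beta)\eta,\qquad g_{+1}=\tfrac12,\qquad g_{-1}=0.$$
Both actions terminate at $x^*$, and $V_{Q^*}(x^*)=0$. Hence $Q^*=r$, and action $-1$ is uniquely optimal everywhere.

**(2).** If $|z_k|\le\eta$, Lemma 4.1 applies to both actions with $\theta=\gamma z_k$. It gives $Q_{k+1}(x^*,a)=F_a(z_k)$, where
$$F_{+1}(z)=\eta-\alpha(\eta-z),\qquad F_{-1}(z)=\eta-\beta(\eta+z).$$
On $[-\eta,\eta]$, the function $\max_aF_a$ is at most $\eta$. Its minimum is $\eta-2\eta\alpha\beta/(\alpha+\beta)$, which exceeds $-\eta$ by (4).

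**(3).** Any sequence $(a_k)_{k\ge1}$ of greedy actions at $x^*$ satisfies $z_k=F_{a_k}(z_{k-1})$. If two starting points admit the same sequence, then $\beta^k|z_0-z_0'|\le|z_k-z_k'|\le2\eta$ for all $k$, so they coincide. Thus only countably many $z_0$ admit an eventually periodic sequence.

For every other $z_0$, both actions occur infinitely often. A limit of $z_k$ would then be fixed by both $F_{+1}$ and $F_{-1}$. The only fixed point of $F_{+1}$ is $\eta$, and $F_{-1}(\eta)\ne\eta$. ∎

### A.4 Proof of Theorem 4.3

We connect three inverting amplifiers in a ring, as in the oscillator of Elowitz and Leibler (2000). Let $h$ be least with $\beta:=\gamma(h-\frac12)>2$, and take disjoint corridors indexed by $j\in\mathbb Z_3$. In corridor $j$, action $-1$ leads from $J_{-1}$ to $x^*_{j-1}$. All other transitions terminate. Rewards are as in A.3, but with $b_{-1}=\eta/2$ and $b_{+1}=0$. Again $Q^*=r$, and action $-1$ is uniquely optimal everywhere.

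Write $q_j=Q(x_j^*,-1)$, $p_j=Q(x_j^*,+1)$ and $z_j=q_j\vee p_j$. Put $\bar q=\eta/(2+2\beta)$ and $u_j=q_j-\bar q$. Consider the nonempty open set
$$U=\{Q:\ |p_j|<\bar q\text{ and }q_j<\eta\text{ for all }j,\quad \min_ju_j<0<\max_ju_j\}.$$
On $U$ we have $-\bar q<z_j<\eta$, and $z_j-\bar q$ has the sign of $u_j$. Lemma 4.1 gives the fitted values $\hat p_j=0$ and $\hat q_j=\eta/2-\beta z_{j-1}<\eta$. One damped step is therefore
$$p_j'=(1-\tau)p_j,\qquad u_j'=(1-\tau)u_j-\tau\beta(z_{j-1}-\bar q).$$
Some $j$ has $u_{j-1}<0\le u_j$, and for it $u_j'>0$. Symmetrically, some $u_j'$ is negative. Thus $U$ is invariant.

Suppose a damped run in $U$ converges. Since $\sum_k\tau_k=\infty$, its limit satisfies $p_j=0$ and $u_j=-\beta(z_{j-1}-\bar q)$. So $\operatorname{sgn}u_j=-\operatorname{sgn}u_{j-1}$ around a cycle of length three, which forces $u=0$.

Consequently $z_j=q_j$ at all late steps. With $\zeta=e^{2\pi i/3}$, each such step multiplies $\sum_j\zeta^ju_j$ by $1-\tau_k-\tau_k\beta\zeta$. This factor has real part $1+\tau_k(\beta/2-1)>1$. The sum is nonzero because $u$ is real and nonconstant. Its modulus therefore increases, contradicting $u\to0$. ∎

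### A.5 Proof of Theorem 4.4

This is a proximity argument in the style of Hochbaum and Shanthikumar (1990). Let $e=e^*(y)$, $e'=e^*(y')$, $\delta=e'-e$ and $\Delta=2\|y-y'\|_\infty$. We show that $\|\delta\|_\infty\le n\Delta$. The solution in Lemma A.1 is then $(2n+1)$-Lipschitz.

Otherwise the numbers $0,|\delta_1|,|\delta_2|,\dots$ have, once sorted, a gap larger than $\Delta$. Set $d_i=\operatorname{sgn}\delta_i$ for indices above the gap, and $d_i=0$ for the rest. If $d_i+d_j<0$, then $\delta_i+\delta_j<-\Delta$. When also $B_i\cap B_j\ne\emptyset$, this gives
$$e_i+e_j>e_i'+e_j'+\Delta\ge|y_i-y_j|,$$
so that constraint is slack at $e$. Hence $e+td\in\mathcal P(y)$ for small $t>0$. By symmetry, $e'-td\in\mathcal P(y')$.

For $d_i\ne0$ and small $t$, strict convexity gives
$$\phi(e_i+td_i)+\phi(e_i'-td_i)<\phi(e_i)+\phi(e_i').$$
Summing with weights $w_i$ contradicts the optimality of $e$ or of $e'$. ∎

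### A.6 Proof of Remark 4.5

*Softmax average.* Let $\Phi(f)=\sum_i\mathrm{softmax}(f/\lambda)_if_i$, over all $n$ transitions. Let $e$ concatenate the optimal error vectors of A.2. The construction is homogeneous in the rewards, so we may scale it until $n\|e\|_\infty<\lambda$ for all admissible $\theta$.

Suppose $f=\mathrm{err}(Q)$ has $\Phi(f)\le\Phi(e)$. Since $\Phi$ lies between the mean and the maximum, $f\in[0,\lambda)^n$. On this cube,
$$\partial_i\Phi=\mathrm{softmax}(f/\lambda)_i\big(1+(f_i-\Phi)/\lambda\big)$$
is positive, and $f_i>f_j$ implies $\partial_i\Phi>\partial_j\Phi$. So $\Phi$ is strictly increasing and strictly Schur-convex there. For such a function, $e\prec_wf$ and $\Phi(f)\le\Phi(e)$ force $f$ to be a permutation of $e$ (Marshall et al., 2011, Chapter 3). By (3) this applies, and uniqueness for the profile $t^2$ gives $f=e$.

*Real intervals.* The loss of any function is at least the tabular loss of its restriction to the integer states. Equality holds for piecewise linear interpolants. Every minimizer therefore restricts to a tabular minimizer.

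*Hard maximum.* The case $k=1$ of (3) shows that our runs minimize $\max_if_i$. Exchanging the two maxima shows that another minimizer is the midrange of $\{y_i:a_i=a,\ x\in B_i\}$ at each $(x,a)$, as in Peng and Yang (2024). This selection is nonexpansive in $y$, so it yields a $\gamma$-contraction. ∎

## Appendix B. Proof of the Characterization of Convergent Losses

### B.1 Sufficiency

Assume (1) of Theorem 5.2. Then $L$ is jointly submodular in $(Q,y)$. For $y\le y'$, $Q\in\mathcal M(y)$ and $Q'\in\mathcal M(y')$,
$$L(Q\wedge Q';y)+L(Q\vee Q';y')\le L(Q;y)+L(Q';y'),$$
so $Q\vee Q'\in\mathcal M(y')$.

With $y=y'$, this shows that the compact set $\mathcal M(y)$ is closed under $\vee$, so it has a greatest element $\Pi(y)$. With $y\le y'$, it shows that $\Pi(y)\le\Pi(y')$. For arbitrary $y,y'$ and $t=\|y-y'\|_\infty$, we obtain $\Pi(y)\le\Pi(y'+t)=\Pi(y')+t$. Thus $\Pi$ is nonexpansive, which proves (2). Clearly (2) implies (3).

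### B.2 Necessity

Suppose $f(v,t)=\ell_m(v-t)$ is not submodular. Then $m\ge2$, because a convex function of a difference of two scalars is submodular. We prove the last statement of Theorem 5.2, which refutes (3).

**Step 1: a local violation.** A function on $\mathbb R^{m+1}$ with decreasing differences in every pair of coordinates is submodular (Topkis, 1978). Some pair therefore fails, and at least one of its indices, $j$, is at most $m$. Writing $\mathbf e_j$ for the coordinate vector, we obtain
$$f(z+d+\delta\mathbf e_j)-f(z+d)>f(z+\delta\mathbf e_j)-f(z)$$
for some $z$, some $\delta>0$ and some $d\ge0$ with $d_j=0$. By continuity we may take $d_k>0$ for all $k\ne j$.

Both sides are integrals of derivatives of one-dimensional convex functions. At some common parameter both derivatives exist and the left one is larger. This gives points $(v,t),(v',t')$ and subgradients $p\in\partial\ell_m(v-t)$, $p'\in\partial\ell_m(v'-t')$ with
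$$t'>t,\qquad v_k'>v_k\ \ (k\ne j),\qquad v_j'=v_j,\qquad p_j'>p_j.$$

**Step 2: one-dimensional penalties.** The function $\psi(s)=\min_u\ell_2(u,s)$ is convex, nonnegative and vanishes only at $0$. Its slopes are negative on $(-\infty,0)$ and positive on $(0,\infty)$.

Fix $\varepsilon>0$ with $2\varepsilon<\min_{k\ne j}(v_k'-v_k)$. Choose differentiability points $-\varepsilon<t_1<0<t_2<\varepsilon$ of $\psi$, and a differentiability point $t_0$ of $\ell_1$. Consider
$$g_k(s)=\mathbf 1_{\{k\ge2\}}\,\ell_1(s+t_0)+C_{k1}\psi(s+t_1)+C_{k2}\psi(s+t_2).$$
We claim that $C_{k1},C_{k2}>0$ can be chosen so that $g_k(s)+p_ks$ and $g_k(s)+p_k's$ have unique minimizers $\xi_k,\xi_k'\in(-\varepsilon,\varepsilon)$, with $\xi_j'<\xi_j$.

For all large $C_{k1},C_{k2}$, the slopes at $\pm\varepsilon$ confine the minimizers to $(-\varepsilon,\varepsilon)$. For $k=j$ we also require $-p_j'<g_j'(0)<-p_j$, which forces $\xi_j'<0<\xi_j$. Since $\psi'(t_1)<0<\psi'(t_2)$, these requirements hold on a nonempty open set of pairs $(C_{k1},C_{k2})$.

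If uniqueness fails, the right derivative of $g_k$ equals $-p_k$ or $-p_k'$ at some rational point. The right derivative of $\psi$ vanishes at most at $0$, so each such equation defines a line in the plane of pairs. Countably many lines cannot cover an open set, which proves the claim.

**Step 3: a fit that ignores an increase of all targets.** Take states $x_1,\dots,x_m$ and $c_{k\nu}$ for $k\le m$, $\nu=1,2$. Give each state one transition per action, with the following data, where $b\in\mathbb R^m$.

| State | Perturbation set | Weight | Target |
|---|---|---|---|
| $x_1$ | $(x_1,\dots,x_m)$ | $1$ | $t$ |
| $x_k$, $k\ge2$ | $(x_k)$ | $1$ | $b_k-t_0$ |
| $c_{k\nu}$ | $(c_{k\nu},x_k)$ | $C_{k\nu}$ | $b_k-t_\nu$ |

The value at $c_{k\nu}$ appears in only one term. After minimizing over these values, the objective for one action, in the values $q_k$ at $x_k$, is
$$\ell_m(q-t)+\sum_kg_k(q_k-b_k)\ \ge\ \ell_m(v-t)+\sum_k\big[p_k(q_k-v_k)+g_k(q_k-b_k)\big],$$
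with equality at $q=v$. For $b=v-\xi$, the right side is uniquely minimized at $q=v$, and hence so is the left side. Call the resulting target vector $y$.

Likewise, $t'$ and $b'=v'-\xi'$ give targets $y'$ with unique solution $q=v'$. By Step 2, $b_k'>b_k$ for every $k$. So $y_i'>y_i$ at every state $i$ in the table, yet both regressions assign the value $v_j$ to $x_j$.

**Step 4: feedback.** Put $D=\max_i(y_i'-y_i)$ and $\theta_i=D-(y_i'-y_i)\in[0,D)$. Take any $\gamma\in(0,1)$ with $\gamma^3D\ge\max_i\theta_i$. Add states $o$ and $o_i$, with singleton perturbation sets and unit weights. Define the transitions as follows.

- At state $i$ of the table, both actions lead to $o_i$ with reward $y_i+D-\gamma^3D$.
- At $o_i$, one action leads to $o$ with reward $0$. The other terminates with reward $\gamma^2D-\theta_i/\gamma$.
- At $o$, both actions lead to $x_j$ with reward $-\gamma v_j$.

CAP holds, since the two actions tie at all states in the table. At the added states, each regression reproduces its targets exactly.

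Along any run, let $z_k=V_{Q_k}(x_j)-v_j$ for $k\ge0$, and $z_{-1}=V_{Q_0}(o)/\gamma$. For $k\ge-1$, the target at state $i$ used to compute $Q_{k+3}$ is
$$y_i+D+\max\{\gamma^3(z_k-D),\,-\theta_i\}.$$
If $z_k\le0$, these targets are $y'$, so $z_{k+3}=0$. If $z_k\ge D$, they are $y$ plus a constant that is at least $D$, so $z_{k+3}\ge D$. Hence no run converges from the nonempty open set $\{Q_0:z_0<0,\ z_{-1}>D\}$. ∎

## Appendix C. Proofs for Split CAR Q-learning

### C.1 Proof of Theorem 6.1

The function $\ell_{split}$ is convex and vanishes only at $0$. The two-sided bound follows from $\|v\|_\infty=\|v^+\|_\infty\vee\|v^-\|_\infty$.

The function $(u,t)\mapsto\phi((u-t)^+)$ is submodular on $\mathbb R^2$ and nondecreasing in $u$. Moreover,
$$\max(v\vee v')=\max v\vee\max v',\qquad \max(v\wedge v')\le\max v\wedge\max v'.$$
Hence $(v,t)\mapsto\phi((\max v-t)^+)$ is submodular. The other term follows by the reflection $(v,t)\mapsto(-v,-t)$, so $\ell_{split}$ is $L^\natural$-convex.

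Now let $\ell\ge\ell_{car}$ be convergent. By Theorem 5.2 it is submodular, so
$$\ell(v)=\ell(v)+\ell(0)\ge\ell(v^+)+\ell(-v^-)\ge\ell_{split}(v).\qquad∎$$

### C.2 Proof of Corollary 6.2

On a deterministic instance, $y_i(Q^*)=Q^*(s_i,a_i)$. Let $Q=\Pi(y(Q^*))$ and $Q'=Q\wedge(Q^*+\omega)$. For $x\in B(s_i)$ we have $Q^*(x,a_i)+\omega\ge y_i(Q^*)$. Passing from $Q$ to $Q'$ therefore only lowers positive errors, and leaves them nonnegative. No term of the loss increases.

All errors of $Q'$ are at most $2\omega$. If $Q(s,a)>Q^*(s,a)+2\omega$, the loss of a transition at $(s,a)$ would strictly decrease, a contradiction. The lower bound is symmetric. Thus $\|\Pi(y(Q^*))-Q^*\|_\infty\le2\omega$, and contraction gives the stated bound.

Under the gap condition, the greedy policy of $\bar Q$ is the Bellman optimal policy. The gaps exceed $2\omega$, so this policy is constant on every $B(s)$. It attains $V_{Q^*}$ under every attack, and no policy can do better. ∎

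### C.3 Proof of Theorem 6.3

We use a squared $\ell^p$-norm with large $p$ as a smooth substitute for the sup norm, following the idea of Chen et al. (2020). The first step is the complete accretivity inequality of Bénilan and Crandall (1991), which we derive directly.

**Step 1: a subgradient inequality.** Let $g\in\partial\ell(u)$, $g'\in\partial\ell(u')$, $t\ge0$ and $d=(u-u'-t)^+$. Submodularity at $(u,0)$ and $(u'+t,t)$ gives $\ell(u-d)+\ell(u'+d)\le\ell(u)+\ell(u')$. The subgradient inequalities then yield
$$\langle g-g',(u-u'-t)^+\rangle\ge0.\tag{5}$$

**Step 2: the drift.** Since $\Pi(0)=0$ and $\Pi$ is nonexpansive, $\|\bar Q\|_\infty\le R$. All TD errors that occur are at most $2R$ in absolute value. Put
$$p=3+\frac{2\log(NT)}{1-\gamma},\quad \Lambda(s)=|s|^{p-2}s,\quad E=Q_k-\bar Q,\quad M=\|E\|_\infty\le2R.$$
The target differences $\delta_i=y_i(Q_k)-y_i(\bar Q)$ satisfy $|\delta_i|\le\gamma M$. Because $\bar Q$ minimizes $L(\cdot\,;y(\bar Q))$, the transitions have subgradients at $\bar Q$ whose weighted mean is zero. We subtract these from the subgradients at $Q_k$ and treat the two parts of the loss separately.

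For the part $\ell$, let $\Delta_i$ be the difference of subgradients for transition $i$, so $\|\Delta_i\|_1\le2G_0$. As $\Lambda$ is odd, and increasing and convex on $[0,\infty)$, there is a nonnegative measure $\nu$ on $[\gamma M,\infty)$ with
$$\Lambda(s)=\Lambda(\mathrm{clip}_{[-\gamma M,\gamma M]}s)+\int\big[(s-t)^+-(-s-t)^+\big]\,d\nu(t).$$
The two error vectors of transition $i$ differ by $E-\delta_i$ on its perturbation set. Apply (5) with threshold $t-\delta_i\ge0$, and again with the two vectors exchanged and threshold $t+\delta_i\ge0$. This shows that the integral term pairs nonnegatively with $\Delta_i$. Hence
$$\langle\Lambda(E),\Delta_i\rangle\ge-2G_0(\gamma M)^{p-1}.$$

For the quadratic part, let $x$ range over state-action pairs, with total weights $w_x$. Put $A_x=|E_x|^{p-1}(|E_x|-\gamma M)$, so $A_x\ge-(\gamma M)^p$. This part contributes at least
$$\kappa\sum_xw_xA_x\ge\kappa w_{\min}\sum_xA_x-\kappa(\gamma M)^p.$$
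Hölder's inequality gives $\sum_xA_x\ge(1-\gamma N^{1/p})\|E\|_p^p$. By the choice of $p$,
$$1-\gamma N^{1/p}\ge1-e^{-(1-\gamma)/2}\ge(1-\gamma)/3.$$
Combining both parts, and conditioning on the past,
$$\mathbb E_k\langle\Lambda(E),g_k\rangle\ge\mu\|E\|_p^p-2G(\gamma M)^{p-1}.\tag{6}$$

**Step 3: the recursion.** For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Beck, 2017, Example 5.11). Thus
$$\|E-\tau g\|_p^2\le\|E\|_p^2-2\tau\|E\|_p^{2-p}\langle\Lambda(E),g\rangle+p\tau^2\|g\|_p^2,$$
where the middle term is $0$ if $E=0$. Clipping does not increase any coordinate's distance to $\bar Q$. Also $\|g_k\|_p\le G$ and $M\le\|E\|_p$. With $m_k=\mathbb E\|Q_k-\bar Q\|_p^2$, (6) gives
$$m_{k+1}\le\frac k{k+2}\,m_k+\frac{8GR\gamma^{p-1}}{\mu(k+2)}+\frac{pG^2}{\mu^2(k+2)^2}.$$
Multiply by $(k+1)(k+2)$ and sum over $0\le k<T$ to obtain
$$m_T\le\frac{4GR\gamma^{p-1}}\mu+\frac{pG^2}{\mu^2T}.$$
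Finally, $\gamma^{p-1}\le1/T$ and $4R\le2G/\kappa\le G/\mu$. Hence $\mathbb E\|Q_T-\bar Q\|_\infty^2\le m_T\le(p+1)G^2/(\mu^2T)$. ∎
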